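# Dimension-Free λ, Linear Convergence and the Price of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud proved that a 1+λ-ES halts near the optimum of every function with a finite level-set condition number C. His population size is exponential in the dimension d, and he obtains no rate. We prove the same conclusion with about 2 log₂(t²/δ) offspring at generation t, whatever d and C. We also prove linear convergence, at a cost of (KC)^d evaluations per digit of accuracy up to logarithms, where K depends only on the step-size rule.

We then determine the exponential growth of the best possible cost on this class: it is max(1, C−1)^{d/2}. The lower bound holds for all randomized algorithms using exact fitness values, and the upper bound uses only comparisons. In particular, the class can be optimized with polynomially many evaluations if and only if C ≤ 2.

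## 1 Introduction

The subject of this paper is the 1+λ_t-ES of Algorithm 1, on the non-convex and non-smooth functions introduced by Teytaud [14]. We prove that:

- (i) the halting criterion is consistent with a population size independent of the dimension (Sections 2 and 3);
- (ii) the convergence is linear, with a cost singly exponential in d (Section 4);
- (iii) for C > 2, every algorithm needs (C−1)^{d/2} evaluations per digit, up to factors polynomial in d and C (Section 5);
- (iv) another comparison-based algorithm attains this bound, up to such factors and an iterated logarithm of the accuracy, and has polynomial cost for C ≤ 2 (Section 6).

The main result of [14] (Corollary 3 with Theorem 4) is that the ES halts almost surely, and does so near the optimum with probability 1−δ. It requires λ_t of order N log(Nt²/δ), where N ≥ 2^{d−1} is a covering number of the sphere.

Later work on elitist strategies mostly concerns λ = 1. Glasmachers [5] proved global convergence by measuring progress through the volume of sublevel sets. The closest result is that of Akimoto, Auger, Glasmachers and Morinaga [3], who prove linear convergence when sublevel sets lie between comparable balls and small steps succeed often enough. This essentially contains the qualitative part of (ii) for λ = 1, but does not give the dependence on d for this class. Rates with an explicit dependence on d assume smoothness together with strong convexity [10] or a Polyak–Łojasiewicz inequality [7]. Scheinberg and Xiong [13] study comparison-based optimization with tangent balls, but they use balls on both sides of each level set, and their global guarantees need convex sublevel sets. We know of no earlier determination of the complexity of the class of [14].

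**Algorithm 1.** 1+λ_t-ES with factors α > 1 and 0 < β < 1. The N_{t,i} are independent standard Gaussian vectors. Taking σ₀ = 0 disables the halting criterion.

```
Input: x_1, σ_1 > σ_0 ≥ 0.  Set t = 1.
while σ_t ≥ σ_0 do
   Let x' be the best of x_t + (σ_t/d) N_{t,i},  i = 1,...,λ_t.
   if f(x') < f(x_t) then  x_{t+1} = x',   σ_{t+1} = α σ_t   (acceptance)
   else                    x_{t+1} = x_t,  σ_{t+1} = β σ_t   (rejection)
   t = t + 1.
end while
Set T = t and output x_T.
```

The factor 1/d only fixes the unit in which σ is measured. The cap on σ_t imposed in [14] is not used.

## 2 The Model and the Probability of Success

Throughout, d ≥ 2 and C ≥ 1. We write B°(x,r) and B(x,r) for open and closed balls, and ω_d ≤ (2πe/d)^{d/2} for the volume of the unit ball.

Let 𝓕(d,C) be the class of Borel functions f: ℝ^d → [0,∞) that vanish at some point x* and satisfy

$$\|x-x^*\|\le Cf(x)\quad\text{for all }x, \tag{1}$$

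$$\text{for all }x\ne x^*\text{ there is a unit vector }u(x)\text{ with } B^\circ\big(x+f(x)u(x),\,f(x)\big)\subset\{f<f(x)\}. \tag{2}$$

This is the model of [14], and (2) is Equation 8 there. Up to a translation and an increasing transformation of the fitness, 𝓕(d,C) contains every Borel function whose condition number in the sense of [14] is less than C. Continuity is not assumed. We always suppose x₁ ≠ x*.

We may take u to be Borel. Indeed, dist(z,{f ≥ v}) is continuous in z and monotone in v, so the admissible pairs (x,u) form a Borel set with compact sections. Such a set has a Borel selection [9, Theorem 18.18].

Put z(x) = x + f(x)u(x) and V(v) = vol{f < v}. By (1), the ball in (2) lies in B(x*, Cf(x)). Hence

$$\|z(x)-x^*\|\le (C-1)f(x),\qquad \omega_d f(x)^d\le V(f(x))\le \omega_d C^d f(x)^d. \tag{3}$$

By (2), no point of a level set is a Lebesgue density point of it, so level sets are null. If Y is uniform on {f ≤ v}, then V(f(Y))/V(v) is therefore uniform on [0,1]. Thus

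$$\operatorname{vol}\{y: f(y)\le v,\ V(f(y))>(1-\eta)V(v)\}\le \eta V(v)\qquad(0<\eta<1). \tag{4}$$

**Main lemma on the success probability.** *Let x ≠ x\*, s > 0, and let N be a standard Gaussian vector. The probability ψ(s) that x + s f(x)N/d lies in B°(z(x), f(x)) depends only on s and d, and*

$$\psi(s)\ge \tfrac12-\tfrac s5, \tag{5}$$

$$\psi(s)\ge \tfrac15e^{-5s^2}\quad\text{if }1\le s\le \sqrt d/3. \tag{6}$$

**Proof:** With ξ = ⟨N,u(x)⟩, the event is ξ > s‖N‖²/(2d).

The variable ξ/‖N‖ is symmetric and independent of ‖N‖. It lies in [0,r] with probability at most r√(d/2π). For d ≥ 3 this holds because its density is at most √(d/2π), and for d = 2 because arcsin r ≤ πr/2 on [0,1]. Since E‖N‖ ≤ √d, we get ψ(s) ≥ 1/2 − s/(2√(2π)), which gives (5).

For (6), suppose that 2s ≤ ξ ≤ 2s+1 and ‖N‖² − ξ² ≤ 2d. Then ξ² ≤ 9s² ≤ d, so ‖N‖² ≤ 3d and the event holds. By independence and Markov's inequality, this happens with probability at least e^{−9s²/2}/(2√(2π)) ≥ e^{−5s²}/5. □

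## 3 Choosing λ_t Independently of the Dimension

Put a = log α and b = log(1/β). Let λ* be the least positive integer λ with

$$(1-2^{-\lambda})\,a>2^{-\lambda}\,b .$$

Thus λ* = 1 whenever αβ > 1, as for the one-fifth rule. For 0 < δ < 1, our rule is

$$\lambda_t=\max\Big(\lambda^*,\ \Big\lceil 2\log_2\frac{t(t+1)}{\delta}\Big\rceil\Big). \tag{7}$$

**Theorem 1: consistency of the halting criterion.** *Let f ∈ 𝓕(d,C) and use (7). With probability at least 1−δ,*

$$T<\infty\ \Longrightarrow\ f(x_T)<\sigma_0/\beta\ \text{ and }\ \|x_T-x^*\|<C\sigma_0/\beta .$$

**Proof:** By (5), the probability that σ_t ≤ f(x_t) and generation t is a rejection is at most 0.7^{λ_t} ≤ 2^{−λ_t/2} ≤ δ/(t(t+1)). These bounds sum to δ. Generation T−1 is a rejection, so outside these events f(x_T) = f(x_{T−1}) < σ_{T−1} < σ₀/β. Now apply (1). □

**Remark A.** In [14] the offspring must cover all directions, using steps of length σ. Our steps have length about σ/√d, and each succeeds with constant probability when σ ≤ f(x). This idea and the threshold λ* come from the probabilistic direct search of Gratton, Royer, Vicente and Zhang [6]. See [8] for the failure of that method below the threshold.

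The next section needs the fact that larger populations sustain longer steps.

**Lemma on rejections.** *There are q, c ∈ (0,1), depending only on α and β, such that (1−q)a > qb and*

$$(1-\psi(s))^\lambda\le q\quad\text{whenever }\lambda\ge\lambda^*\text{ and } 0<s\le c\sqrt{\min(d,\,2\log(1+\lambda))}.$$

**Proof:** Fix q > 2^{−λ*} with (1−q)a > qb, and require c ≤ 1/5. Using (5) if s < 1 and (6) otherwise, we have ψ(s) ≥ (1+λ)^{−2/5}/5. This proves the claim for all λ larger than some λ₀ depending only on q.

For λ* ≤ λ ≤ λ₀, we have s ≤ c√(2 log(1+λ₀)). If c is small enough, (5) gives (1−ψ(s))^λ ≤ (1/2 + s/5)^{λ*} ≤ q. □

## 4 Convergence Issues: the 1+λ-ES Converges Linearly

In this section, all constants K, K′, K₁, … and all implied constants depend only on α and β. Put

$$H=1+\log C+\big|\log(\sigma_1/f(x_1))\big| .$$

**Theorem 2: convergence rate.** *Let f ∈ 𝓕(d,C) and σ₀ = 0. Let (λ_t) be deterministic and non-decreasing, with λ₁ ≥ λ\* and λ_{t²} ≤ 2λ_t. For every n ≥ 1, with probability at least 1 − 2e^{−n/(Kd)},*

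$$f(x_{n+1})\le \varepsilon_n:=f(x_1)\exp\Big(H-\frac{n}{\lambda_n(KC)^d}\Big). \tag{8}$$

Rule (7) and all constant sequences λ ≥ λ* satisfy these assumptions. We draw the consequences first.

**Corollary 3 for Algorithm 1.** *Let f ∈ 𝓕(d,C).*

1. *If λ ≥ λ\* is constant and σ₀ = 0, then almost surely*
$$\limsup_{n\to\infty}\frac1n\log\|x_n-x^*\|\le-\frac1{\lambda(KC)^d}.$$
2. *If (7) is used and σ₀ > 0, the algorithm halts almost surely. Put Λ = 1 + H + log(σ₁/σ₀) + log(1/δ). With probability at least 1−2δ, the output is within Cσ₀/β of x\*, and the number of evaluations is at most*
$$(K''C)^d\,\Lambda\,\log^2(C\Lambda/\delta).$$

**Remark B.** We use the volume potential of [5], and a penalty on the logarithm of the normalized step-size as in [3]. A single generation explores a ball of radius about f(x)/√d, so applying the volume argument generation by generation loses a factor d^{d/2}. We avoid this loss by grouping generations and counting the possible selection histories. Related counting arguments give lower bounds in [15, 16].

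**Proof of the corollary:** Part 1 follows from (8), (1) and the Borel–Cantelli lemma.

For part 2, let n′ = ⌊(an + log(σ₁/σ₀))/b⌋ + 1. Since σ_{n+1} ≤ σ₁αⁿ, a run of n′ rejections starting at generation n+1 forces a halt.

Suppose f(x_t) ≤ ε_n and σ_t ≥ σ₀. An improving offspring must have its first coordinate within Cε_n of that of x*, which has probability at most Cdε_n/σ₀. Therefore

$$P(T>n+n'+1)\le 2e^{-n/(Kd)}+n'\lambda_{n+n'}\,Cd\,\varepsilon_n/\sigma_0. \tag{9}$$

The right side tends to 0, so T < ∞ almost surely.

Now put M = log(CΛ/δ), so that log 2 ≤ M ≤ 2Λ. Take n = ⌈(K′C)^d ΛM⌉ with K′ ≥ e. Then n′ = O(n), and both log n and λ_{n+n′} are O(dM log K′). The logarithm of the last term of (9) is at most

$$O(d\Lambda\log K')-\Omega\Big(\frac{(K'/K)^d\,\Lambda}{d\log K'}\Big).$$

For K′ large enough, uniformly in d, this is at most −Λ, and also n/(Kd) ≥ Λ. The right side of (9) is then at most 3e^{−Λ} ≤ δ. Outside this event, at most 1 + (n+n′)λ_{n+n′} ≤ (K″C)^d ΛM² evaluations are made. Theorem 1 gives the accuracy. □

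**Proof of Theorem 2:** Fix n and set

$$\ell=\min(d,\log(1+\lambda_n)),\qquad h_t=\log\frac{\sigma_t}{c\beta\sqrt\ell\,f(x_t)},\qquad F=\log\frac{f(x_1)}{f(x_{n+1})}.$$

If t ≥ √n, then λ_n ≤ 2λ_t, so ℓ ≤ min(d, 2 log(1+λ_t)). By the lemma on rejections, a generation t ≥ √n with h_t < b is a rejection with conditional probability at most q.

*Step 1: many accepted steps are long.* Split the generations 1,…,n into four groups:

- A acceptances with h_t ≤ −a;
- G acceptances with h_t > −a, which we call *long*;
- R₀ rejections with h_t < b;
- R₁ rejections with h_t ≥ b.

A rejection lowers h_t by b. An acceptance raises it by a + log(f(x_t)/f(x_{t+1})). Summing the increments of min(h_t,0), and then those of max(h_t,0), gives

$$aA-bR_0\le|h_1|,\qquad bR_1\le |h_1|+aG+F. \tag{10}$$

Let γ ∈ (0,1) be a constant, to be fixed in Step 3. Consider the variables 1{h_t < b}(1{rejection at t} − q). They lie in an interval of length 1, and have non-positive conditional mean for t ≥ √n. By the Azuma–Hoeffding inequality, with probability at least 1 − e^{−2γ²n} their sum over t ≤ n is at most γn + √n ≤ E := 2γn + 1/γ. In that case

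$$(1-q)R_0\le q(A+G)+E. \tag{11}$$

From (10) and (11),

$$\big((1-q)a-qb\big)A\le |h_1|+bG+bE,$$

and the coefficient of A is positive. Then (11) bounds R₀ and (10) bounds R₁. Since n = A + G + R₀ + R₁,

$$n\le K_1\big(G+F+|h_1|+E\big), \tag{12}$$

where K₁ ≥ 1 does not depend on γ.

*Step 2: long steps remove volume.* Let k = ⌈d/ℓ⌉. Then k ≤ 2d and (1+λ_n)^k ≤ 2λ_n e^d. Cut the generations into ⌊n/k⌋ blocks of length k and a remainder. Set

$$c_1=\gamma\Big(\frac{c\beta}{2\alpha}\Big)^2,\qquad \eta=\frac{\gamma}{2\lambda_n e^d\,\big(C\sqrt{e/c_1}\big)^d}.$$

Consider a block starting at generation t, and put v = f(x_t). Call the block:

- *halving* if f(x_{t+k}) ≤ v/2;
- *productive* if V(f(x_{t+k})) ≤ (1−η)V(v);
- *wasted* if it is neither, although it contains at least γk long acceptances.

In a wasted block, a long acceptance at generation s has σ_s ≥ cβ√ℓ v/(2α). Since kℓ ≥ d, the sum of (σ_s/d)² over the acceptances of the block is at least c₁v²/d. Moreover, x_{t+k} lies in the set appearing in (4), which we call Z.

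Condition on the past before generation t. A *history* is a word w = (i_t,…,i_{t+k−1}) with 0 ≤ i_s ≤ λ_s. The letter 0 stands for a rejection, and i ≥ 1 for the acceptance of offspring i. Each word determines a sequence of step-sizes σ_s^w. Define

$$X^w=x_t+\sum_{s:\,i_s\ne0}\frac{\sigma_s^w}{d}N_{s,i_s},\qquad S^w=\sum_{s:\,i_s\ne0}\Big(\frac{\sigma_s^w}{d}\Big)^2 .$$

For each fixed word, X^w is Gaussian with covariance S^w I; we do not condition on that word being realized. The point x_{t+k} equals X^w for the realized word. By (3), (4) and the bound (2πS^w)^{−d/2} on the Gaussian density,

$$P(\text{wasted}\mid\text{past})\le\sum_{w:\,S^w\ge c_1v^2/d}P(X^w\in Z)\le 2\lambda_ne^d\cdot\eta\,\omega_d(Cv)^d\Big(\frac{d}{2\pi c_1v^2}\Big)^{d/2}\le\gamma .$$

By Azuma–Hoeffding, with probability at least 1 − e^{−2γ²n/k}, at most 2γn/k blocks are wasted.

*Step 3: conclusion.* At most F/log 2 ≤ 2F blocks are halving. By (3), at most d(F + log C)/η blocks are productive. Hence

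$$G\le 3\gamma n+2d\Big(1+2F+\frac{d(F+\log C)}{\eta}\Big).$$

Insert this in (12) and take γ = 1/(10K₁). The terms proportional to n on the right then add up to n/2. Also |h₁| ≤ H + log d + O(1). For a suitable K we obtain n ≤ λ_n(KC)^d(F+H), which is (8). The two exceptional events have total probability at most 2e^{−γ²n/d}. □

## 5 Complexity Issues: No Algorithm Beats (C−1)^{d/2}

The population size no longer depends on d, but the bound on the running time does. For C > 2, an exponential dependence is unavoidable.

Consider randomized algorithms that know d, C and ε, and see exact fitness values. Let Q(d,C,ε) be the least budget of evaluations with which such an algorithm outputs a point of B(x*, Cε) with probability at least 1/2, for every f ∈ 𝓕(d,C) with f(0) ≤ 1.

**Theorem 4: lower bound.** *Let C > 2, R = C−1, m = ⌈log₂(32dR)⌉ and 0 < ε ≤ 1/2. Then*

$$Q(d,C,\varepsilon)\ge \frac{LJ}{2},\qquad\text{where } L=\Big\lfloor\frac{R^{d/2-1}}{22\sqrt{dm}}\Big\rfloor,\quad J=\Big\lfloor\frac{\log_2(1/(2\varepsilon))}{m}\Big\rfloor .$$

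Hiding the optimum at the end of a random path is Aldous's method for local search on the hypercube [2]; see also [1], and [4] for a continuous setting. Our path is followed by the centres of the balls in (2), through all scales.

**Proof:** We may assume L, J ≥ 1. The map f ↦ f(2·)/2 preserves the class, so we may work with f(0) ≤ 2 and accuracy 2Cε.

*Step 1: functions from paths.* Let Γ: [0,∞) → ℝ^d be bounded and continuous, with ‖Γ(v) − x*‖ ≤ Rv. Put

$$B_v=B(\Gamma(v),v),\qquad f(x)=\min\{v\ge0:\ x\in B_v\}.$$

The sets {f ≤ v} are compact, so f is Borel. Also f(x*) = 0, and (1) holds because B_v ⊂ B(x*, Cv).

If f(x) = v > 0, then minimality and continuity put x on the boundary of B_v. Every interior point of B_v lies in B_{v′} for some v′ < v. So (2) holds and f ∈ 𝓕(d,C).

*Step 2: a random path.* Take U₁, U₂, … uniform in the unit ball and Θ₀, Θ₁, … uniform on the unit sphere, all independent. Put ρ = R/(2d) and R′ = R(1 − 1/d).

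For integers j ≥ 0 let c(j) = ρ Σ_{i=1}^{j} 2^{−i}U_i. Interpolate linearly to define c(s) for real s ≥ 0, and let x* = lim c(s). For s ∈ [j, j+1],

$$\|c(s)-x^*\|\le\rho2^{-j}\le (R/d)\,2^{-s}.$$

For s ∈ [i/L, (i+1)/L], let θ(s) move at constant speed along the shorter great-circle arc from Θ_i to Θ_{i+1}. By rotation invariance, each θ(s) is uniform on the sphere. Define

$$\Gamma(2^{-s})=c(s)+R'2^{-s}\theta(s)\qquad(s\ge0).$$

Complete the path by Γ(0) = x* and Γ(v) = max(2−v, 0)Γ(1) for v ≥ 1. It satisfies the assumptions of Step 1, and f(0) ≤ 2.

Say that x *hits piece i* if x ∈ B_v for some v = 2^{−s} with s ∈ [i/L, (i+1)/L].

*Step 3: a piece is hard to hit.* For fixed x and fixed U's, we claim that

$$P(x\text{ hits piece }i)\le p_0:=45\,d\,R^{2-d}. \tag{13}$$

Parametrize the piece by [0,1], affinely in s, and put v̄ = 2^{−i/L}. The speeds of the centre and of the radius of B_v sum to at most (ρ + R(π + log 2) + log 2)v̄ ≤ 5Rv̄. All radii in the piece are at least v̄/2.

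Cut [0,1] into ⌈5Rd⌉ ≤ 6Rd equal intervals. If x hits the piece, then ‖x − Γ(v)‖ ≤ (1 + 1/d)v at one of their midpoints. This confines the corresponding θ(s) to a fixed ball of radius r = (1 + 1/d)/R′.

The part of the unit sphere inside a ball of radius r has normalized measure at most r^{d−1}, because surface area is monotone under inclusion of convex bodies. Finally r^{d−1} ≤ e²R^{1−d} and 6e² ≤ 45, which proves (13).

*Step 4: crossing m scales costs L evaluations.* Fix the random seed of the algorithm. Treat its output as one more query, repeated forever. Let

$$D_j=B\big(c(jm),\,2C\,2^{-jm}\big).$$

Then D_{j+1} ⊂ D_j. Also D_j contains B(x*, C2^{−jm}), and hence every B_v with v ≤ 2^{−jm}. Let τ_j be the index of the first query in D_j. We claim that

$$P(\tau_j<\infty\ \text{ and }\ \tau_{j+1}<\tau_j+L)\le 1/10. \tag{14}$$

Put f_i(x) = min{v ≥ 2^{−i/L} : x ∈ B_v} and i₀ = jmL. Simulate the algorithm as follows. Answer with f_{i₀} until it first asks for a point y₁ ∈ D_j. Since f = f_{i₀} outside D_j, this part agrees with the true run, and there is nothing to prove if y₁ never occurs. Then, for k = 1,…,L, answer y_k with f_{i₀+k}(y_k) and call the next query y_{k+1}.

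The point y_k depends only on U₁,…,U_{jm+1} and Θ₀,…,Θ_{i₀+k−1}. By (13), it hits any given piece i ≥ i₀+k with probability at most p₀. It is also independent of U_{jm+2}, which enters c((j+1)m) with coefficient ρ2^{−jm−2}. Comparing volumes,

$$P(y_k\in D_{j+1})\le\Big(\frac{8C2^{-m}}{\rho}\Big)^d\le(32d\,2^{-m})^d\le R^{-d}\le p_0 .$$

So, except with probability mL²p₀ ≤ 45/484 < 1/10, no y_k with k ≤ L lies in D_{j+1} or hits a piece i with i₀+k ≤ i < i₀+mL. In that case f(y_k) = f_{i₀+k}(y_k) for all k ≤ L. The simulation then coincides with the true run, and τ_{j+1} ≥ τ_j + L. This proves (14).

*Step 5: conclusion.* By Markov's inequality, with probability at least 4/5 the event in (14) occurs for fewer than half of the indices j = 0,…,J−1. In that case τ_J ≥ 1 + LJ/2.

Since 2ε ≤ 2^{−Jm}, a correct output lies in D_J. An algorithm with fewer than LJ/2 evaluations therefore succeeds with probability at most 1/5 on the random function. Averaging over the seed, the same is true on some fixed function. □

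## 6 Complexity Issues: Comparisons Reach (C−1)^{d/2}

**Theorem 5: upper bound.** *Let R = max(1, C−1) and 0 < ε, δ ≤ 1/2. There is a comparison-based algorithm which, for every f ∈ 𝓕(d,C) with f(0) ≤ 1, outputs with probability at least 1−δ a point x with f(x) ≤ ε, and hence ‖x − x\*‖ ≤ Cε. Its number of evaluations is*

$$O\Big(d^7\log(2R)\;R^{(d+1)/2}\,\log\frac1\varepsilon\;\log\frac{d\log(1/\varepsilon)}{\delta}\Big),$$

*with an absolute implied constant.*

**Corollary 6: the threshold C = 2.** *For every fixed C ≥ 1,*

$$\lim_{d\to\infty}Q(d,C,2^{-d})^{1/d}=\sqrt{\max(1,C-1)}.$$

*Moreover, Q(d,C,ε) is bounded by a polynomial in d and log(1/ε) if and only if C ≤ 2.*

**Proof of the corollary:** Combine Theorems 4 and 5. For the limit when C ≤ 2, use the trivial bound Q ≥ 1, valid for large d. □

**Remark C.** Whenever the bound of Theorem 4 is non-zero, the two theorems differ only by a polynomial in d and C and a factor log log(1/ε).

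The square root comes from balancing random sampling against local descent, as in [2]. Two difficulties are specific to our setting. The ball in (2) must be located although nothing is assumed on the other side of the level set. Also, the sampling distribution should be centred at x*, which is unknown.

Set

$$\eta=\frac1{10d},\quad r=1-3\eta,\quad R_1=R+2\eta,\quad R_2=R_1+\frac Rd,\quad p=\frac1{100\,d^2R^{d+1}} .$$

The estimator in the next lemma is the usual one for one-bit measurements [12]. Earlier estimates of normals from comparisons assume smoothness or balls on both sides; see [13]. At a random point, a symmetry argument replaces the outer ball.

**Lemma on normals.** *Let 0 < ζ < 1. There are M = O(d²(d + log(1/ζ))) and h > 0, depending only on d, C and ζ, with the following property. Let f ∈ 𝓕(d,C), x ∈ ℝ^d and y = x + N/(2d), where N, g₁,…,g_M are independent standard Gaussian vectors. Put s_j = 1 if f(y + hg_j) < f(y), and s_j = −1 otherwise. Then*

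$$\hat u=\frac{\sqrt{\pi/2}}{M}\sum_{j=1}^M s_jg_j\quad\text{satisfies}\quad P\big(\|\hat u-u(y)\|>\eta\big)\le\zeta .$$

**Proof:** Write g = g₁ and consider the events

$$E_1=\{f(y+hg)<f(y)\},\quad E_2=\{\langle g,u(y)\rangle>0\},\quad E_3=\{y+hg\in B^\circ(z(y),f(y))\}.$$

We have E₃ ⊂ E₁ ∩ E₂ and P(E₂) = 1/2.

By (1), looking at one coordinate of y, we have P(f(y) ≤ √h) ≤ 2dC√h. When f(y) > √h, inequality (5) applies with s ≤ d√h. So P(E₃) ≥ 1/2 − 2dC√h.

Given g, shifting y by hg changes its law by at most dh‖g‖ in total variation. The laws of (y,g) and (y+hg, −g) are therefore within d^{3/2}h of each other. Replacing the first pair by the second turns E₁ into the event {f(y) < f(y+hg)}, which is disjoint from E₁. Hence P(E₁) ≤ 1/2 + d^{3/2}h, and

$$P(E_1\triangle E_2)\le P(E_1)+P(E_2)-2P(E_3)\le 4dC\sqrt h+d^{3/2}h .$$

Given M, choose h so that this is at most ζ/(2M). With probability at least 1 − ζ/2, every s_j then equals the sign of ξ_j = ⟨g_j, u(y)⟩.

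Given y, the estimator built from these ideal signs is

$$\sqrt{\frac\pi2}\Big(\frac1M\sum_j|\xi_j|\Big)u(y)+\sqrt{\frac{\pi}{2M}}\;W,$$

where W is a standard Gaussian vector of u(y)^⊥. Since E|ξ_j| = √(2/π), Gaussian concentration bounds its distance to u(y) by √(π/(2M))(√d + 2t), with probability at least 1 − 3e^{−t²/2}. Take t = √(2 log(6/ζ)), and M large enough to make this distance at most η. □

Let μ_w be the law of w + ρθ, where θ is uniform on the unit sphere and, independently, ρ² is uniform on [0, R₂²].

**Lemma on sampling.** *If ‖z − w‖ ≤ R₂, then μ_w(B(z,r)) ≥ p.*

**Proof:** Measure lengths in units of r. Then ρ² is uniform on [0,A²], where 1 ≤ A = R₂/r ≤ R(1 + 2/d). Write z − w = De₁ with 0 ≤ D ≤ A, and put D̄ = max(D,1). Suppose that

$$\bar D^2-1\le\rho^2\le\bar D^2-1+1/d\qquad\text{and}\qquad\theta_1\ge\rho/\bar D .$$

Then ‖ρθ − De₁‖² ≤ ρ² − 2Dρ²/D̄ + D². For D ≥ 1 this bound equals D² − ρ² ≤ 1. For D ∈ [0,1] it is convex in D, hence at most max(ρ², 1−ρ²) ≤ 1. In both cases the sampled point is in the ball.

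The condition on ρ has probability 1/(dA²). The condition on θ defines a cap whose base radius t satisfies t² ≥ (1 − 1/d)/A². A cap has at least the area of its base, so its normalized measure is at least ω_{d−1}t^{d−1}/(dω_d) ≥ t^{d−1}/(2d). Altogether,

$$\mu_w(B(z,r))\ge\frac{1}{2\sqrt e\,d^2A^{d+1}}\ge\frac1{2e^{7/2}d^2R^{d+1}}\ge p.\qquad\square$$

**Algorithm 2.** One phase at scale 1. Here I = ⌈2160d²/√p⌉, and normals are estimated with ζ = 1/(4I). The point w is a guess for x*, corrected by projections as in the relaxation method [11]. Sampling from a conditioned μ_w requires no evaluation of f.

```
Input: x with f(x) ≤ 1.  Set w = x.
repeat I times
   (a) Draw Y from μ_w.  If f(Y) < f(x), set x = Y.
   (b) Draw y = x + N/(2d).  If f(y) ≥ f(x), skip (c).
       Otherwise set x = y, compute û at y, and set ẑ = y + û.
   (c) If ||ẑ − w|| > R_2, replace w by its projection on B(ẑ, R_1).
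       Otherwise draw Y' from μ_w conditioned on B(ẑ, r),
       and if f(Y') < f(x), set x = Y'.
Output x.
```

**Proof of Theorem 5:** We first show that a phase outputs x with f(x) ≤ 1−η with probability at least 1/2.

For the analysis, *stop* the phase as soon as f(x) ≤ 1−η or an estimate û has error larger than η. Whenever step (c) is reached before the stop, we have 1−η < f(y) ≤ 1, so ‖ẑ − z(y)‖ < 2η. By (2) and (3),

$$B(\hat z,r)\subset\{f<f(x)\}\qquad\text{and}\qquad x^*\in B(\hat z,R_1). \tag{15}$$

Let m = μ_w{f < f(x)} and Φ(m) = m/(m + √p). Define

$$\Psi=1+\Phi(m)+\frac{2d^2}{R^2}\|w-x^*\|^2$$

before the stop, and Ψ = 0 from the stop on. Initially ‖w − x*‖ ≤ C ≤ 2R, so Ψ ≤ 9d².

Improving x cannot increase Ψ. A projection moves w by more than R/d onto a convex set containing x*, so it lowers ‖w − x*‖² by at least R²/d². Since Φ rises by at most 1, a projection lowers Ψ by at least 1. Thus Ψ never increases.

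We use the following property of quantiles: if Y has law ν, then ν{f < f(Y)} ≤ t with probability at least t, for each t ∈ [0,1]. Consider an iteration starting before the stop.

- *Suppose m ≥ √p.* With probability at least m/2, step (a) at least halves m. This lowers Ψ by at least Φ(m) − Φ(m/2) ≥ √p/(6m). The expected decrease is at least √p/12.
- *Suppose m < √p.* By (5), with probability at least 0.3 the phase stops or reaches step (c). A stop or a projection lowers Ψ by at least 1. Otherwise Y′ is drawn. By (15) and the lemma on sampling, m then drops by at least p/2 with probability at least 1/2. As Φ′ ≥ 1/(4√p) on [0,√p], this lowers Ψ by at least √p/8. The expected decrease is at least 0.3√p/16.

In both cases the expected decrease is at least √p/60. Summing over the I iterations gives

$$I\cdot\frac{\sqrt p}{60}\cdot P(\text{no stop})\le 9d^2 .$$

So the phase fails to stop with probability at most 1/4. A bad estimate û occurs with probability at most Iζ = 1/4. This proves the claim.

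A phase uses O(IM) = O(d⁶R^{(d+1)/2} log(2R)) evaluations. The function f(v·)/v belongs to 𝓕(d,C), so a phase can be run at any scale v ≥ f(x).

Let P = ⌈10d log(1/ε)⌉. Starting from x = 0, run ⌈log₂(P/δ)⌉ phases at each scale (1−η)^i, for i = 0,…,P−1 in turn. The fitness of x never increases. Given success at the earlier scales, each scale fails with probability at most δ/P. With probability at least 1−δ, the final point therefore satisfies f(x) ≤ (1−η)^P ≤ ε. Multiplying the number of phases by their cost gives the stated bound. □

## 7 Discussion: Population Size, Rates, Conditioning

For the 1+λ-ES, the results compare with those of [14] as follows.

| | Teytaud [14] | This paper |
|---|---|---|
| Offspring at generation t | order N log(Nt²/δ), with N ≥ 2^{d−1} | about 2 log₂(t²/δ) |
| Halting | almost sure | almost sure, with a bound on the cost |
| Rate | none | linear for every constant λ ≥ λ* |

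The exponential dependence on d in [14] is thus unnecessary in the population size, but unavoidable in the running time once C > 2. Teytaud proposed C as the natural measure of difficulty for comparison-based optimization. Corollary 6 gives this a precise meaning: C determines the exponential growth of the worst-case cost, and access to exact fitness values does not change that growth.

The threshold has a geometric reading. By (3), when C ≤ 2 the closure of every ball in (2) contains the optimum. When C > 2, these balls have room to wander around it.

Two questions remain open.

- For Algorithm 1 itself, we only place the worst-case cost per digit between (C−1)^{d/2} and (KC)^d, up to lower-order factors. The optimal exponent is attained by Algorithm 2, which needs to know C and a bound on the initial fitness. We do not know whether the plain ES has polynomial cost for C close to 1.
- The functions in Theorem 4 are lower semicontinuous but not continuous, as the model permits. The optimal exponent on the continuous functions of the class may be smaller.
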